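# Limits of optimistic proximal regularization for online and batch learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the regularization parameter $\lambda$ is small, good step sizes depend on the norm of the unknown solution. The optimistic strategy of Do, Le and Foo (2009) estimates this norm from the iterates, in the hope of keeping an error of order $T^{-1/2}$ after $T$ steps for every $\lambda$. We show that this estimate changes the exponent.

For every $\theta>1/6$ and all small $\lambda$, we construct linear SVMs in dimension $T^2+1$, with unit-norm examples and a unit-norm solution, on which each iterate has error $\Omega(\min\{T^{-\theta},1/(\lambda T)\})$ with constant probability. The bound covers a class of single-example step size rules, with or without restarts. One rule in the class attains every exponent below $1/6$. For the proximal bundle method on piecewise linear losses in dimension $T+1$, we prove a corresponding lower bound for every $\theta>3-2\sqrt2\approx0.172$.

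For unregularized convex losses, the slowdown occurs in the plane and survives standard averaging. In particular, for every $\theta>0$ there is a fixed two-dimensional stochastic problem on which the averaged iterate of the distance-over-gradients method (DoG) almost surely has error at least $T^{-\theta}$ for all large $T$.

## 1. Introduction

A linear SVM with signed examples $\mathbf z^{(i)}=y^{(i)}\mathbf x^{(i)}$ is trained by minimizing

$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\max\big(0,1-\mathbf w^{\mathsf T}\mathbf z^{(i)}\big).\tag{1}$$

For examples of norm at most one, Pegasos (Shalev-Shwartz et al., 2007) has error $\tilde O(1/(\lambda T))$, which says little when $\lambda$ is tiny. Building on (Bartlett et al., 2008), Do et al. (2009) add proximal terms to the objective. Given a bound $R$ on the norms involved, their methods also have error $O(R/\sqrt T)$.

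A useful $R$ is rarely known, so they start from a small guess and enlarge it whenever an iterate comes close to it. They prove that this *optimistic strategy* matches the guarantee of Pegasos up to logarithms. They also suggest that it reaches accuracy $\epsilon$ in $O(1/\epsilon^2)$ steps, independently of $\lambda$, when the solution has bounded norm.

In this paper, we determine how much of this suggestion can be proved. The obstacle is a feedback loop. Steps along uninformative features increase the norm of the iterate, and a larger norm keeps the steps long. Informally, $R^2$ gains $\eta^2$ in each step of size $\eta$, while $1/\eta^2$ gains only $1/(2R^2)$. These relations give $\eta\approx t^{-1/6}$. We make this calculation rigorous and show that it describes the worst case. For bounded solutions, the number of steps needed is $\min\{\epsilon^{-6+o(1)},\tilde\Theta(1/(\lambda\epsilon))\}$.

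The same feedback drives DoG (Ivgi et al., 2023), whose step size is proportional to the largest distance travelled. Its authors prove stability for a logarithmically damped variant. For the undamped method, they give a deterministic example in which the distance grows like $\sqrt T$ as long as $T$ is at most the dimension. That example is the closest earlier work. Like it, our high-dimensional examples open a new coordinate at almost every step, a device that goes back to (Nemirovski & Yudin, 1983). We obtain exact exponents for the objective value, treat ordinary SVMs and bundle methods, and show that two dimensions suffice for general convex losses. To our knowledge, no polynomial slowdown of DoG was known in a fixed dimension.

## 2. Preliminaries

Let $f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\ell(\mathbf w)$, where $\ell$ is convex and $\lambda\ge0$. We read $1/\lambda$ as $\infty$ when $\lambda=0$. Let $\mathbf w^*$ be the minimizer of least norm and $f^*=f(\mathbf w^*)$. All methods start from $\mathbf w_1=\mathbf 0$, and we write

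$$R_t:=\max\{1,\|\mathbf w_1\|,\dots,\|\mathbf w_t\|\}.$$

In the online setting, step $t$ draws an independent convex loss $\ell_t$ with mean $\ell$ and sets

$$\mathbf w_{t+1}=\Pi_S[\mathbf w_t-\eta_t\mathbf g_t],\qquad \mathbf g_t=\lambda\mathbf w_t+\mathbf a_t,\quad \mathbf a_t\in\partial\ell_t(\mathbf w_t).$$

Here $S$ is closed, convex and contains $\mathbf 0$ and $\mathbf w^*$. For (1), $\ell_t$ is the hinge loss of one random example and $S$ is the ball of radius $1/\sqrt\lambda$, so $\|\mathbf g_t\|\le G:=1+\sqrt\lambda$.

In the batch setting, $\ell\ge0$. Step $t$ obtains $\mathbf a_t\in\partial\ell(\mathbf w_t)$ and the cut $c_t(\mathbf w)=\ell(\mathbf w_t)+\mathbf a_t^{\mathsf T}(\mathbf w-\mathbf w_t)$. Given weights $\tau_i\ge0$, the proximal bundle method takes $\mathbf w_{t+1}$ to minimize

$$\Phi_t(\mathbf w):=t\Big(\frac\lambda2\|\mathbf w\|^2+\max\{0,c_1(\mathbf w),\dots,c_t(\mathbf w)\}\Big)+\sum_{i\le t}\frac{\tau_i}2\|\mathbf w-\mathbf w_i\|^2.\tag{2}$$

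This function has curvature $\sigma_t=\lambda t+\sum_{i\le t}\tau_i$, which we assume positive. In both settings, $\eta_t=1/\sigma_t$.

The *balancing rule* with constant $\kappa>0$ sets $\sigma_0=0$ and chooses $\tau_t>0$ so that

$$\sigma_t=\sigma_{t-1}+\lambda+\tau_t,\qquad \tau_t\sigma_t=\frac{\kappa}{2R_t^2}.\tag{3}$$

The online rule of Do et al. has $\kappa=G^2/2$, and uses a geometrically increased radius $\hat R_t$ in place of $R_t$. Their batch rule has $\kappa=(\lambda\hat R_t+A_t)^2/2$, where $A_t$ bounds $\|\mathbf a_t\|$. Our lower bounds do not depend on these details.

**Definition.** A rule is *$\kappa$-optimistic* if

$$\eta_t\ge\frac1{2\lambda t+\rho_t},\qquad\text{where}\quad\rho_t^2:=\kappa\sum_{s\le t}R_s^{-2}.$$

In the online setting, $\eta_t$ must be chosen before $\ell_t$ is drawn.

**Lemma 1.** *Rule (3) is $\kappa$-optimistic. It remains so if $R_t$ is replaced by any $\hat R_t\ge R_t$, and if $\sigma_{t-1}$ is reset to zero at arbitrary times. The batch rule of Do et al. with $\hat R_t\ge R_t$ and $A_t\le1$ is $\frac12$-optimistic.*

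*Proof.* For some $0\le\sigma'\le\sigma_{t-1}+\lambda$,

$$\sigma_t=\tfrac12\Big(\sigma'+\sqrt{\sigma'^2+2\kappa/\hat R_t^2}\Big)\le\sqrt{\sigma'^2+\kappa/R_t^2}.$$

Induction and the triangle inequality give $\sigma_t\le\lambda t+\rho_t$. For the batch rule, $2\kappa/\hat R_t^2\le(\lambda+1/R_t)^2$, so $\sigma_t\le\lambda/2+\sqrt{\sigma'^2+1/(2R_t^2)}$. The same induction gives $\sigma_t\le\frac32\lambda t+\rho_t$ with $\kappa=\frac12$. ∎

Write $\alpha_t:=\eta_t/R_t$ for the relative step size. Under (3), $\sigma_t^2-\sigma_{t-1}^2\ge\tau_t\sigma_t$. Therefore

$$\alpha_t^2\le\frac2{\kappa t},\qquad\frac{\sigma_{t-1}}{\sigma_t}\le1-\frac{\kappa\alpha_t^2}2,\tag{4}$$

with equality in the second relation when $\lambda=0$.

To track a quantity together with its running maximum, we use a potential of the kind familiar from (Azéma & Yor, 1979):

$$H(v,B):=\log\max\{v,B\}+\frac v{\max\{v,B\}}.$$

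It is nondecreasing in both arguments and concave in $v$, with $\partial_vH=1/\max\{v,B\}$. Finally, let $\theta_\kappa:=\kappa/(2+2\kappa)$, so that $\theta_{1/2}=1/6$.

## 3. Online optimistic learning

### 3.1. The published pseudocode

We first explain why we study a class of rules. Read literally, Algorithm 3 of (Do et al., 2009) has two simple obstructions. Suppose $\lambda\le1/9$.

With target accuracy $\epsilon>0$, a phase can finish only if $R^2>2\epsilon/\lambda$. Both of its prescribed phase lengths are then at least $G^2/(\lambda\epsilon)$.

With $\epsilon=0$, every phase restarts from $\mathbf 0$. On a single unit-norm example, its first step has length $\eta_1\ge1/(\lambda+G/(2R))$, which is at least $R$ whenever $R\le1/\sqrt\lambda$. The radius therefore passes $1/\sqrt\lambda$ after $O(\log(1/\lambda))$ examples. The phase that follows is $G^2/2$-optimistic by Lemma 1.

These obstructions could be removed by fixing the budget and dropping the restarts. The next result applies after such repairs as well.

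### 3.2. Lower bound: Linear SVMs

**Theorem 1.** *Let $\kappa>0$ and $\theta>\theta_\kappa$. There are $c,\lambda_0>0$, depending only on $\kappa$ and $\theta$, with the following property. For every $T$, there is a training set of unit vectors in $\mathbb R^{T^2+1}$ such that, for all $\lambda\in[0,\lambda_0]$, we have $\|\mathbf w^*\|=1$, and every $\kappa$-optimistic rule satisfies*

$$\Pr\Big[f(\mathbf w_t)-f^*\ge c\min\Big\{T^{-\theta},\frac1{\lambda T}\Big\}\Big]\ge c\qquad\text{for each }t\le T+1.$$

Since $G^2/2\to1/2$ as $\lambda\to0$, any $\theta>1/6$ is allowed for the constant of Do et al. The bound applies to the last iterate and to a uniformly random iterate, which are the outputs they use.

We may assume $\theta<1/2$. The condition $\theta>\theta_\kappa$ says that $\kappa(1-2\theta)<2\theta$. Choose a rational $p\in(0,\frac12)$ and $\gamma\in(0,\min\{\kappa,1\})$ so small that, with $K:=\log(1+1/\gamma)$,

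$$q:=\frac{1-p-\gamma-1/K}{(1+\gamma)^2}>\frac{\kappa(1-2\theta)}{2\theta}.\tag{5}$$

The training set contains the *signal* examples $\mathbf e_0$ and $-\mathbf e_0$, with frequencies $2p/3$ and $p/3$. The remaining frequency is shared equally among the *noise* examples $\pm\mathbf e_j$, $1\le j\le T^2$. Write $\mathbf w=(x,\mathbf y)$, where $x$ is coordinate $0$.

The noise loss is minimized at $\mathbf y=\mathbf 0$. The signal loss exceeds its value at $x=1$ by at least $\frac p3|x-1|$. Hence, for $\lambda\le\lambda_0:=p/6$,

$$f(\mathbf w)-f(\mathbf e_0)\ge\frac p6|x-1|+\frac\lambda2\|\mathbf w-\mathbf e_0\|^2,\tag{6}$$

and $\mathbf w^*=\mathbf e_0$. In the rest of this subsection, constants depend only on $\kappa$ and $\theta$.

**Lemma 2.** *Let $Q:=T^\theta+4\lambda T/\gamma$. With probability $\Omega(1)$, we have $\rho_T=O(Q)$.*

*Proof.* Put $B:=T/Q^2$. Since $\rho_T^2\le\kappa T$ and $Q\ge1$, we may assume that $T$ exceeds a large constant and that $B>1$. Note that $B\le T^{1-2\theta}$ and $B\le1/\lambda$.

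Let $\zeta$ be the first $t\le T$ at which

$$\text{(i) } R_t^2\ge B,\qquad\text{(ii) }2\lambda t>\gamma\rho_t,\qquad\text{or (iii) }\rho_t\ge Q,$$

and let $\zeta=T+1$ if there is none.

If (i) holds at $\zeta$, then $\rho_T^2\le Q^2+\kappa T/B=(1+\kappa)Q^2$. If (ii) holds at $\zeta$, then $\rho_T\le\rho_\zeta\sqrt{T/\zeta}\le Q$, because $\rho_t^2/t$ is nonincreasing. If $\zeta=T+1$, then $\rho_T<Q$. It therefore suffices to bound the probability of $E:=\{\zeta\le T,\ \rho_\zeta\ge Q\}$ away from one.

Define

$$H_t:=\begin{cases}H(\|\mathbf y_t\|^2,R_t^2)&\text{if }R_t^2<B,\\ \log B+1+K&\text{otherwise.}\end{cases}$$

Then $H_1=0$. Fix $t<\zeta$. We have $\eta_t\ge1/((1+\gamma)\rho_t)\ge1/(2Q)$ and $2\lambda R_t^2\le\gamma/(2Q)$, so $2\lambda\eta_t\le\gamma\alpha_t^2$.

Call a noise example *fresh* if its coordinate has not been drawn before, and *repeated* otherwise. Let $\xi$ indicate that example $t$ is fresh, and let $\Lambda:=\min\{\log(1+\alpha_t^2),K\}$. We claim that, unless the example is repeated,

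$$H_{t+1}-H_t\ge\xi\Lambda-\min\{\gamma\alpha_t^2,1\}.\tag{7}$$

If $R_{t+1}^2\ge B$, the left side is at least $K$. Otherwise the projection is inactive, since $B\le1/\lambda$. A fresh example has margin zero and is orthogonal to $\mathbf w_t$, so

$$\|\mathbf y_{t+1}\|^2=(1-\lambda\eta_t)^2\|\mathbf y_t\|^2+\xi\eta_t^2\ge b+\xi\eta_t^2,\qquad b:=(1-\min\{2\lambda\eta_t,1\})\|\mathbf y_t\|^2.$$

Replacing $\|\mathbf y_t\|^2$ by $b$ lowers $H(\cdot,R_t^2)$ by at most $\min\{2\lambda\eta_t,1\}$. Since $b\le R_t^2$, adding $\eta_t^2$ then raises it by at least $\log(1+\alpha_t^2)$. Monotonicity of $H$ gives (7).

A repeated example has conditional probability at most $1/T\le\gamma$, and lowers $H_t$ by at most one. Concavity of the logarithm gives $\min\{\gamma\alpha_t^2,1\}\le\Lambda/K$. Thus, conditionally on the past,

$$\mathbb E[H_{t+1}-H_t]\ge(1-p-\gamma-1/K)\Lambda-1/T.$$

Set $v_t:=\kappa/(\rho_tR_t)^2$, which is at most $1/t$. We have $\alpha_t^2\ge v_t/(\kappa(1+\gamma)^2)$, and this lower bound is at most $1/\gamma$. Using $\log(1+s)\ge s-s^2$, we obtain

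$$\mathbb E[H_{t+1}-H_t]\ge\frac q\kappa v_t-\frac1{(\kappa t)^2}-\frac1T.$$

Summing over $t<\zeta$ yields

$$\mathbb E\sum_{t<\zeta}v_t\le\frac\kappa q(1-2\theta)\log T+O(1).$$

On the other hand, $\rho_{t-1}^2/\rho_t^2=1-v_t$, and $-\log(1-v_t)\le v_t+t^{-2}$ for $t\ge2$. On $E$, therefore,

$$\sum_{t<\zeta}v_t\ge\log\rho_\zeta^2-O(1)\ge2\theta\log T-O(1).$$

Markov's inequality and (5) complete the proof. ∎

*Proof of Theorem 1.* The case $t=1$ follows from (6). For $t\le T$, Lemma 2 gives $\eta_t=\Omega(1/Q)$ with probability $\Omega(1)$.

Condition on the past and on $\eta_t$. Before projection, every noise example sends $x_t$ to $(1-\lambda\eta_t)x_t$. At least one signal example has margin below one, and it sends $x_t$ to a point at distance $\eta_t$ from this value. With probability at least $p/3$, the unprojected coordinate is therefore at distance at least $\eta_t/2$ from $1$.

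If the projection is inactive, (6) gives error at least $p\eta_t/12$. If it is active, then $\|\mathbf w_{t+1}\|=1/\sqrt\lambda$, and (6) gives error at least $\frac12(1-\sqrt\lambda)^2\ge\frac18$. Finally, $1/Q=\Omega(\min\{T^{-\theta},1/(\lambda T)\})$. ∎

### 3.3. A matching upper bound

We now show that the balancing rule, without restarts, attains the threshold in Theorem 1.

**Theorem 2.** *Suppose that $\|\mathbf g_t\|\le G$ and $\|\mathbf w^*\|\le D$. Run rule (3), and draw $r$ uniformly from $\{1,\dots,T\}$. For $0<\theta<\kappa/(2\kappa+2G^2)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$f(\mathbf w_r)-f^*\le C\min\Big\{T^{-\theta},\frac{1+\log T}{\lambda T}\Big\},$$

*where $C$ depends only on $\kappa,G,D,\theta$ and $\delta$.*

For $\kappa=G^2/2$, the condition is $\theta<1/6$.

*Proof.* Choose $\gamma>0$ so that $k:=(1+2\gamma)(1+\gamma)^2G^2/\kappa$ satisfies $1/(2+2k)\ge\theta$. Let

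$$d_t:=\|\mathbf w_t-\mathbf w^*\|^2,\qquad B_t:=\max\{(1+D)^2/\gamma^2,d_1,\dots,d_t\}.$$

Then $R_t\le(1+\gamma)\sqrt{B_t}$. Nonexpansiveness of the projection gives

$$d_{t+1}\le d_t-2\eta_t\mathbf g_t^{\mathsf T}(\mathbf w_t-\mathbf w^*)+G^2\eta_t^2.\tag{8}$$

The conditional mean of the inner product is at least $f(\mathbf w_t)-f^*+\lambda d_t/2\ge0$. By concavity,

$$H(d_{t+1},B_{t+1})-H(d_t,B_t)\le(d_{t+1}-d_t)/B_t.$$

Summing, we obtain

$$\log B_{t+1}\le O(1)+G^2\sum_{s\le t}\frac{\eta_s^2}{B_s}+N_t,\tag{9}$$

where $N_t$ is a martingale whose $s$th increment lies in a predictable interval of length $4G\eta_s/\sqrt{B_s}$. By Hoeffding's lemma,

$$\exp\Big(\gamma N_t-2\gamma^2G^2\sum_{s\le t}\eta_s^2/B_s\Big)$$

is a supermartingale. Ville's inequality shows that, with probability at least $1-\delta/2$, for all $t$,

$$\log B_{t+1}\le O(1)+k\kappa\sum_{s\le t}\alpha_s^2\le O(1)+k\log\sigma_t^2.$$

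The last step uses (4) and $\sigma_1^2\ge\kappa/2$. Hence $R_t^2=O(\sigma_t^{2k})$. Since $\sigma_t^2R_t^2\ge\kappa t/2$, on this event $\sigma_t\ge c\,t^\theta$ for all $t$, with a constant $c>0$.

Let $\zeta$ be the first time this last inequality fails. The event $\{t<\zeta\}$ is determined before $\ell_t$ is drawn. Multiply (8) by $\sigma_t/2$, sum and take expectations:

$$\mathbb E\sum_{t\le T,\,t<\zeta}(f(\mathbf w_t)-f^*)\le\frac12\,\mathbb E\sum_{t\le T,\,t<\zeta}(\tau_td_t+G^2\eta_t).\tag{10}$$

Now $d_t\le(1+D)^2R_t^2$, so (3) gives $\tau_td_t=O(\eta_t)$. For $t<\zeta$, we have $\eta_t\le\min\{t^{-\theta}/c,1/(\lambda t)\}$. Apply Markov's inequality with failure probability $\delta/2$. ∎

### 3.4. Averaging, and an example in the plane

Theorem 1 uses many features and concerns individual iterates. For general convex losses, two features suffice, and averaging does not help.

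Let $\lambda=0$ and $S=\mathbb R^2$. For $0<\mu\le\frac12$ and $\nu:=\sqrt{1-\mu^2}$, consider the $1$-Lipschitz losses

$$\ell_t(x,y)=\mu\max\Big\{x-1,\frac{1-x}3\Big\}+\nu\xi_ty,\tag{11}$$

where the $\xi_t$ are independent uniform signs. At $x=1$, we take the slope $\mu$. The minimizers of the mean loss form the line $x=1$, so $\|\mathbf w^*\|=1$.

Besides rule (3), we consider

$$\eta_t=\frac{\chi R_t}{\sqrt{\sum_{s\le t}\|\mathbf g_s\|^2}},\qquad\chi>0.\tag{12}$$

In (12), the initial radius $1$ may be replaced by any positive number. DoG is the case $\chi=1$.

Call positive weights $\omega_t$ *regular* if they are nondecreasing and $\omega_{t+1}/\omega_t\to1$. They may depend on the run. Uniform weights, polynomially increasing weights and the weights $\omega_t=R_t$ used by DoG are all regular here. Write $\bar{\mathbf w}_T=\sum_{t\le T}\omega_t\mathbf w_t/\sum_{t\le T}\omega_t$.

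**Theorem 3.** *Let $\theta>\theta_\kappa$ for rule (3), or $\theta>(1-\chi^2)/2$ for rule (12). If $\mu$ is small enough, then almost surely, for every regular sequence of weights,*

$$f(\bar{\mathbf w}_T)-f^*\ge T^{-\theta}\qquad\text{for all sufficiently large }T.$$

Thus DoG has no polynomial rate that holds for all two-dimensional problems. For $\chi>1$, its error can diverge polynomially.

*Proof.* We may assume $\theta<1/2$. The norm $\|\mathbf g_t\|\in[\nu,1]$ does not depend on $\xi_t$, so both rules are predictable. Both satisfy

$$\alpha_t=O(t^{-1/2}),\qquad R_{t+1}\le(1+\alpha_t)R_t,\qquad\eta_{t+1}\ge\eta_t/3,\qquad\eta_{t+1}/\eta_t\to1.$$

For rule (3), these follow from (4). For rule (12), they follow directly from the bounds on $\|\mathbf g_t\|$.

*Growth of the radius.* We have the identity

$$\frac{y_{t+1}^2}{R_{t+1}^2}-\frac{y_t^2}{R_t^2}=\nu^2\alpha_t^2-2\nu\alpha_t\xi_t\frac{y_t}{R_t}-y_{t+1}^2\Big(\frac1{R_t^2}-\frac1{R_{t+1}^2}\Big).$$

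The last subtracted term is at most

$$R_{t+1}^2/R_t^2-1\le(1+\alpha_t)^2\log(R_{t+1}^2/R_t^2).$$

Let $V_T:=\sum_{t\le T}\alpha_t^2$. The middle terms sum to a martingale with predictable variation at most $4V_T$. By the martingale strong law, their sum is almost surely $o(V_T)+O(1)$. The left sides telescope to a number in $[0,1]$. Hence, for every $\beta\in(0,\nu^2)$, almost surely

$$\log R_{T+1}^2\ge\beta V_T-O(1).\tag{13}$$

*Decay of the steps.* Under (12), $V_T\ge\chi^2\log T$. Therefore

$$\eta_T\ge\chi R_T/\sqrt T=\Omega\big(T^{-(1-\chi^2\beta)/2}\big).$$

Under (3), equality in (4) gives $\log\sigma_t^2\le\kappa V_t+O(1)$. With $k:=\beta/\kappa$, inequality (13) gives

$$\sigma_{t+1}^2-\sigma_t^2\le\kappa/R_{t+1}^2=O(\sigma_t^{-2k}).$$

Since $\sigma_{t+1}\le3\sigma_t$, the increments of $\sigma_t^{2+2k}$ are bounded. Thus $\eta_T=\Omega(T^{-\kappa/(2\kappa+2\beta)})$.

Choose $\mu$ small and $\beta$ close to $\nu^2$. Under either rule, we then have $\eta_t=\Omega(t^{-\theta'})$ for some $\theta'<\theta$.

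*Bias of the average.* Put $u_t=x_t-1$, so $u_1=-1$. A negative $u_t$ increases by $\mu\eta_t/3$, and a nonnegative one decreases by $\mu\eta_t$. Since $\eta_t\ge\eta_{t-1}/3$, induction gives $u_{t+1}<\mu\eta_t/3$.

Measure four consecutive values $u_t,\dots,u_{t+3}$ in units of $\mu\eta_t$. Each is at most $\frac13+o(1)$. Any two differ by at least $\frac13-o(1)$, because every sum of one, two or three terms from $\{\frac13,-1\}$ has absolute value at least $\frac13$. In decreasing order, the four values are therefore bounded above by $\frac13,0,-\frac13,-\frac23$, up to $o(1)$.

Split $\{1,\dots,T\}$ into blocks of four, starting from the end. Regularity of the weights gives

$$\sum_{t\le T}\omega_tu_t\le O(1)-\frac\mu7\sum_{t\le T}\omega_t\eta_t.$$

The last sum diverges, and at least half of the total weight lies on $t\ge T/2$. Hence $1-\bar x_T=\Omega(T^{-\theta'})$. The error equals $\mu(1-\bar x_T)/3$, which proves the theorem. ∎

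## 4. Batch optimistic learning

A bundle method keeps every cut and may reweight all of them at each step, so one might expect it to escape the feedback. We show that it gains very little. In our example, all subgradients have the same coordinate sum. The coordinate sum of the next iterate then does not depend on how the cuts are weighted.

**Theorem 4.** *Let $\kappa>0$ and $\theta\in(0,\frac12)$ satisfy $2\theta>\kappa(1-\theta)^2$. There is $c=c(\kappa,\theta)>0$ with the following property. Fix $T$, $\lambda\in[0,1]$, and a $\kappa$-optimistic rule that determines $\tau_t\ge0$ from the iterates and subgradients seen so far. There is a nonnegative, $1$-Lipschitz, piecewise linear convex loss on $\mathbb R^{T+1}$, with a fixed rule for selecting subgradients and with $\|\mathbf w^*\|\le1$, for which method (2) satisfies*

$$f(\mathbf w)-f^*\ge c\min\Big\{T^{-\theta},\frac1{\lambda T}\Big\}\qquad\text{for all }\mathbf w\in\operatorname{span}\{\mathbf w_1,\dots,\mathbf w_{T+1}\}.$$

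For $\kappa=\frac12$, the condition is $\theta>3-2\sqrt2$. The bound covers the best iterate and every average.

*Proof.* Choose $\gamma\in(0,\frac16]$ so that

$$1-3\gamma>(1-\theta)\big(\sqrt{\kappa/(2\theta)}+5\gamma\big),\tag{14}$$

and let $h:=1-2\gamma$. For a small constant $A>0$ chosen below, set

$$\epsilon:=\gamma\min\{AT^{-\theta},\gamma/(\lambda T)\}.$$

We first run (2) with the $0$ omitted from the maximum, and restore it at the end. Let $M_t:=-\mathbf 1^{\mathsf T}\mathbf w_t$. We supply the cuts $c_1(\mathbf w)=\epsilon+h\,\mathbf e_1^{\mathsf T}\mathbf w$ and, for $2\le t\le T$,

$$c_t(\mathbf w)=\mathbf a_t^{\mathsf T}\mathbf w,\qquad\mathbf a_t=\big(h+(t-1)k_t\big)\mathbf e_t-k_t\sum_{j<t}\mathbf e_j,\qquad k_t=\frac\epsilon{M_t}.$$

*Coordinate sums.* Let $\mathbf p_t:=\eta_t\sum_{i\le t}\tau_i\mathbf w_i$. Optimality in (2) says that $\mathbf w_{t+1}=\mathbf p_t-t\eta_t\bar{\mathbf a}_t$, where $\bar{\mathbf a}_t$ is a convex combination of $\mathbf a_1,\dots,\mathbf a_t$. Thus $\mathbf w_{t+1}$ is supported on the first $t$ coordinates.

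Each $\mathbf a_i$ has coordinate sum $h$, so $\sigma_tM_{t+1}=\sum_{i\le t}\tau_iM_i+th$. Subtracting consecutive equations gives

$$M_{t+1}=M_t+\eta_t(h-\lambda M_t).\tag{15}$$

Since $\lambda\eta_t\le1$, the sequence $M_t$ is nondecreasing. Moreover, $M_2\ge h/(2+\sqrt\kappa)>0$, so the cuts are well defined.

We claim that

$$M_{t+1}\ge\min\{At^{1-\theta},\gamma/\lambda\}.\tag{16}$$

Assume this for smaller indices, and suppose that $M_{t+1}<\gamma/\lambda$. For $2\le s\le t$, Cauchy–Schwarz gives

$$R_s^2\ge M_s^2/(s-1)\ge A^2(s-1)^{1-2\theta}.$$

For the same $s$, we have $\lambda A(s-1)^{1-\theta}<\gamma$. If $A\le\gamma\min\{1,1/\sqrt\kappa\}$, it follows that for every $s\le t$,

$$\rho_s\le\big(\gamma+\sqrt{\kappa/(2\theta)}\big)\frac{s^\theta}A,\qquad2\lambda s\le4\gamma\frac{s^\theta}A.$$

Substituting into (15),

$$M_{t+1}\ge\frac{(1-3\gamma)A}{\sqrt{\kappa/(2\theta)}+5\gamma}\cdot\frac{t^{1-\theta}-1}{1-\theta}.$$

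By (14), this is at least $At^{1-\theta}$ once $t\ge t_0$, where $t_0$ does not depend on $A$. For $t<t_0$, use $M_{t+1}\ge M_2$ and take $A\le h/((2+\sqrt\kappa)t_0)$. This proves (16).

Consequently $(t-1)k_t\le\gamma$ for $2\le t\le T$, and $\|\mathbf a_t\|^2\le(h+\gamma)^2+\gamma^2\le1$.

*Consistency of the cuts.* By construction, $c_t(\mathbf w_t)=\epsilon$. For $s>t$, we have $c_s(\mathbf w_t)=\epsilon M_t/M_s\le\epsilon$.

We show by induction that $c_s(\mathbf w_t)<\epsilon$ for $s<t$. Write $m_t=\max_{s\le t}c_s$. The point $\mathbf p_t$ is a convex combination of $\mathbf w_1=\mathbf 0,\dots,\mathbf w_t$, so $m_t(\mathbf p_t)\le\epsilon$. The next iterate minimizes $t\,m_t(\mathbf w)+\frac{\sigma_t}2\|\mathbf w-\mathbf p_t\|^2$. It differs from $\mathbf p_t$, because their coordinate sums differ. Hence $m_t(\mathbf w_{t+1})<\epsilon$.

Now define

$$\ell(\mathbf w):=C_0+\max\Big\{\frac\epsilon4,\ \frac{3\epsilon}4-\mathbf e_{T+1}^{\mathsf T}\mathbf w,\ c_1(\mathbf w),\dots,c_T(\mathbf w)\Big\}.$$

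An oracle that selects the first maximal piece returns $\mathbf a_t$ at $\mathbf w_t$. Adding $C_0$ to all cuts does not change the run. Choose $C_0\ge0$ so that $C_0+m_t(\mathbf w_{t+1})>0$ for all $t\le T$. Restoring the $0$ in (2) then does not change the run either.

*Suboptimality.* Let $\mathbf u=-(\epsilon/h)\mathbf e_1+(\epsilon/2)\mathbf e_{T+1}$. Then $c_1(\mathbf u)=0$, and $c_t(\mathbf u)=k_t\epsilon/h\le\epsilon/4$ for $t\ge2$. So $\mathbf u$ minimizes $\ell$, and $\|\mathbf w^*\|\le\|\mathbf u\|\le1$.

Also $\frac\lambda2\|\mathbf u\|^2\le\frac54\epsilon^2\le\frac\epsilon4$, so $f^*\le C_0+\epsilon/2$. Every point in the span of the iterates has last coordinate zero, and therefore objective value at least $C_0+3\epsilon/4$. ∎

The exponent $3-2\sqrt2\approx0.172$ is close to the best possible.

**Proposition 1.** *Suppose that $\|\lambda\mathbf w_t+\mathbf a_t\|\le G$ for all $t$, and that $\|\mathbf w^*\|\le D$. For every $0<\theta<\kappa/(2\kappa+2G^2)$, method (2) with rule (3) satisfies*

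$$\min_{t\le T}f(\mathbf w_t)-f^*\le C\min\Big\{T^{-\theta},\frac{1+\log T}{\lambda T}\Big\},$$

*where $C$ depends only on $\kappa,G,D$ and $\theta$.*

*Proof.* We use the improvement bound behind Lemma 3 of (Do et al., 2009). With $\Phi_0=0$, strong convexity gives

$$\Phi_t(\mathbf w)\ge\min\Phi_{t-1}+f(\mathbf w_t)+(\lambda\mathbf w_t+\mathbf a_t)^{\mathsf T}(\mathbf w-\mathbf w_t)+\frac{\sigma_t}2\|\mathbf w-\mathbf w_t\|^2.$$

Thus $\min\Phi_t\ge\sum_{s\le t}(f(\mathbf w_s)-G^2\eta_s/2)$. Let $d_t=\|\mathbf w_t-\mathbf w^*\|^2$. Comparing with $\Phi_t(\mathbf w^*)\le tf^*+\frac12\sum_{s\le t}\tau_sd_s$, we obtain

$$\sum_{s\le t}(f(\mathbf w_s)-f^*)+\frac{\sigma_t}2d_{t+1}\le\frac12\sum_{s\le t}(\tau_sd_s+G^2\eta_s).\tag{17}$$

Choose $\gamma$ as in the proof of Theorem 2. Define $B_1=(1+D)^2/\gamma^2$ and $B_{t+1}=B_t+G^2\eta_t^2$. Since $\sigma_t\ge\sigma_{t-1}+\tau_t$, we have $\sigma_tB_{t+1}\ge\sum_{s\le t}(\tau_sB_s+G^2\eta_s)$. Induction with (17) gives $d_t\le B_t$.

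Hence $R_t\le(1+\gamma)\sqrt{B_t}$, and (9) holds with $N_t=0$. The rest of the proof of Theorem 2 applies deterministically, with (17) in place of (10). ∎

Lower bounds of order $1/(\lambda\epsilon)$ for the bundle method without proximal terms were given by (Saha et al., 2009), using orthogonal cuts. Theorem 4 concerns the proximal terms that were introduced to remove this dependence on $\lambda$.

## 5. Discussion

The norm of an iterate records both progress toward the solution and accumulated noise. A rule that reads all of it as progress loses a polynomial factor. For the constant of (Do et al., 2009), the exact online exponent is $1/6$. When $\lambda=0$ and $G=1$, the batch exponent lies between $1/6$ and $3-2\sqrt2$. A larger constant $\kappa$ moves the online exponent toward $1/2$, but no fixed value reaches it.

These are lower bounds for a strategy, and other methods avoid them. Reward doubling (Streeter & McMahan, 2012), coin betting (Orabona & Pál, 2016), the tuning procedure of (Carmon & Hinder, 2022) and damped DoG (Ivgi et al., 2023) all adapt to an unknown norm at a cost of logarithmic factors. For deterministic problems, distance estimates can also be stabilized by dual averaging (Moshtaghifar et al., 2025), which regularizes toward the starting point. Our worst-case examples are also compatible with the good empirical behavior reported for the optimistic strategy and for DoG.

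Two gaps remain. We have not determined the exact batch exponent. In addition, our online lower bound for averaged iterates uses the losses (11), which are not hinge losses. For binary SVMs, we prove the bound only for individual iterates and mini-batches of size one.
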